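\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\diag}[1]{\mathsf{diag}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\argmin}{\mathop{\arg\min}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}

\title{Achieving the Spectral Threshold for Exact Cluster Recovery\\ in an Arbitrary Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
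\maketitle

\begin{abstract}
The planted dense subgraph model hides a cluster of $K$ vertices in an \ER{} graph on $n$
vertices. We replace the \ER{} graph by an arbitrary unknown graph of maximum degree
$\Delta\le(1-\eps)n$, in which $K=o(n)$ random vertices are joined pairwise with probability
$p\ge\eps\Delta/n$. We show that if $Kp\ge n^{\eps}\sqrt{\Delta}$, then a polynomial-time
algorithm outputs a list that contains the cluster exactly, with probability tending to one.
A list is unavoidable. In terms of exponents, this covers the whole region in which recovery is
conjectured to be tractable on an \ER{} background with a constant density ratio. In particular, a
randomly planted clique of size $n^{1/2+\eps}$ can be found in every graph of maximum degree at
most $(1-\eps)n$, where earlier results required a clique of linear size.
\end{abstract}

\section{Introduction}

Community detection algorithms are usually analyzed on networks that are random throughout,
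including the part that has nothing to do with the community being sought. This paper asks how
much of that randomness is needed. Let $H$ be any graph on $n$ vertices, called the \emph{host},
with maximum degree at most $\Delta$, where $\Delta\ge1$. A set $C^*$ of $K$ vertices is chosen
uniformly at random, each pair in $C^*$ is joined independently with probability $p$, and $G$ is
the union of these edges with the edges of $H$. We observe $G$ and know $K,p,\Delta$, but not $H$.
Drawing $H$ from $\mathcal G(n,q)$ gives the planted dense subgraph model \cite{CX16,HWX16}, with
in-cluster density $p+q-pq$ and density $q$ elsewhere. For $p=1$ the model with an arbitrary host
is due to Feige \cite{Fei21}.

Two cases are of particular interest:
\begin{itemize}
\item Planted dense subgraph, for fixed $\alpha,\beta\in(0,1)$:
\begin{equation}\label{eq:pds}
K=\Theta(n^\beta),\qquad p=\Theta(n^{-\alpha}),\qquad \Delta=\Theta(n^{1-\alpha}).
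\end{equation}
\item Planted clique, for fixed $\eps>0$:
\begin{equation}\label{eq:pc}
p=1,\qquad \Delta\le(1-\eps)n .
\end{equation}
\end{itemize}
The host may itself contain clusters planted in the same way. The goal is therefore to compute
in polynomial time a list of sets, one of which equals $C^*$. For an \ER{} host the benchmark is
the following.

\begin{theorem}[\cite{CX16}; see {\cite[Section 3]{HWX16}}]\label{thm:ER}
In the regime \eqref{eq:pds}, let $H\sim\mathcal G(n,q)$ with $q=\Theta(n^{-\alpha})$. If
$\beta>\frac12+\frac\alpha2$, then the semidefinite programming (SDP) relaxation of the maximum
likelihood estimator recovers $C^*$ with probability tending to one.
\end{theorem}

This condition says that the planted eigenvalue $Kp$ is polynomially larger than $\sqrt\Delta$,
the spectral norm of the noise. We call it the \emph{spectral threshold}. Hajek, Wu and Xu
\cite{HWX16} showed that SDP is statistically optimal for clusters of linear size, and contrasted
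this with the conjecture that, in the regime \eqref{eq:pds}, nothing efficient succeeds below the
spectral threshold. See \cite{HWX15,SW22,BJ23} for evidence.

Theorem~\ref{thm:ER} rests on the concentration of the host's adjacency matrix. Semirandom models
relax this only in part. A monotone adversary must leave a subgraph of a random graph outside the
cluster \cite{FK00}. In the model of Feige and Kilian \cite{FK01}, the edges that avoid the
cluster are arbitrary, but those leaving it still come from a random graph. There, cliques of
size close to $\sqrt n$ can be recovered \cite{BKS23,BBKS24,GW25}, while the efficient guarantee
of \cite{CSV17} for sparse graphs is polynomially weaker than the spectral threshold
\cite{SCV18}. For an entirely arbitrary host, the best result we know of is that of Agrimonti,
Bressan and d'Orsi \cite{ABD25}: under \eqref{eq:pc}, if $K=cn$, one can find a clique of size
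$(c/3)^{O(1/c)}n$. Related models have been studied for coloring \cite{DF16} and balanced cut
\cite{MMV14}.

We show that no randomness in the host is needed to reach the spectral threshold. For every host,
$C^*$ can be listed in polynomial time whenever $\beta>\frac12+\frac\alpha2$ in \eqref{eq:pds},
and whenever $n^{1/2+\eps}\le K=o(n)$ in \eqref{eq:pc}. If the conjecture above is true, then no
host hides a cluster better than the \ER{} graph does, as far as exponents are concerned.

\paragraph{Notation}
Write $\rho=K/n$. Let $\I$, $\J$ and $\one$ be the identity matrix, the all-one matrix and the
all-one vector, and let $\one_T$ be the indicator of a set $T$. The entrywise product is $\circ$.
The Euclidean and spectral norms are $\|\cdot\|$ and the Frobenius norm is $\fro{\cdot}$. A scalar
function acts on a vector entrywise and on a symmetric matrix through its eigenvalues. We write
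$C_\eps$ for a constant that depends only on $\eps$ and may change from line to line. The symbols
$O(\cdot)$ and $o(\cdot)$ may also depend on the constants of the algorithm, but are uniform over
hosts.

\section{Planted dense subgraph model}\label{sec:pds}

Fix $\eps\in(0,1)$ and assume
\begin{equation}\label{eq:cond}
K=o(n),\qquad \Delta\le(1-\eps)n,\qquad p\ge\eps\Delta/n,\qquad Kp\ge n^\eps\sqrt\Delta .
\end{equation}
Maximizing the number of in-cluster edges is of no use here, since $H$ may have denser subgraphs
than $C^*$. The top eigenvectors are of no direct use either, since $H$ may have polynomially
many eigenvalues of order $Kp$. Our estimator first reweights the edges so that few large
eigenvalues remain, then separates the cluster from those that do, and finally removes all errors
by an SDP. It uses $k=\lceil4/\eps\rceil$ and constants $\delta,\eta,B,r$, chosen in this order
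and depending only on $\eps$, with $\delta,\eta$ small and $B,r$ large.

Assign each vertex independently to one of $2\lceil\log n\rceil$ classes, each with probability
$\log^{-2}n$, and to no class otherwise. Group the classes into pairs. The following steps are run
for each pair $(V_0,V_1)$. We call $V_0$ the \emph{core} and $V_1$ the \emph{pool}, and set
\[
N=|V_0|,\qquad m=\rho N,\qquad \theta=pm .
\]
Let $A$ be the adjacency matrix of $G$ on the core. For any vertex $v$, let
$a_v\in\{0,1\}^{V_0}$ indicate its neighbors in the core.

\paragraph{Step 1: reweighting the edges.}
Let $\mu(x)=\min\{|x|/(\eta\theta),1\}$, $\psi(x)={\rm sign}(x)\mu(x)^k$ and
$\Psi(x)=\int_0^x\psi$. With $\zeta=m/B$, solve the convex program
\begin{align}
W=\argmin_{W=W^\top}\ &\ \tfrac12\fro{W-A}^2+\zeta\,\Tr\,\Psi(W)\nonumber\\
\text{s.t. }&\ W_{ij}=0\ \text{ whenever }A_{ij}=0, \label{eq:prog}
\end{align}
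and put
\[
P=\psi(W)^2,\qquad \Phi=(\I+\eta^2A^2/\theta^2)^{-1},\qquad Q=P\Phi .
\]
The matrix $P$ acts like a projection of rank $O(\rho^{-2})$ whose range nearly contains a weighted
indicator of the cluster.

\paragraph{Step 2: multiplying two estimates.}
For a tuple $\bv=(v_1,\dots,v_r)\in V_1^r$ define
\[
w_\bv=\frac1{rp}\sum_{i=1}^rQa_{v_i}.
\]
If all $v_i$ lie in $C^*$, then $w_\bv$ estimates the cluster with a constant amount of noise per
coordinate. That is too much, since the cluster occupies a vanishing fraction of the coordinates.
A product of two such estimates has the same signal, but its noise is spread over many more
directions. Once the directions where it still concentrates are deleted, $P$ removes most of it.

Precisely, let $\phi(x)=\min\{1,\max\{0,x/\eps\}\}$ and
\[
\tau=\max\{\rho,n^{-\eps/4}\}^{1/4},\qquad t=\lceil5\log n/\log(1/\tau)\rceil,\qquad
N'=\lceil N/\log^3n\rceil .
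\]
Draw $N'$ independent uniform \emph{training} tuples from $V_1^r$, and let $X$ be the matrix with
rows $\phi(w_\bv)^\top/\sqrt{N'}$. Put
\[
\Sigma=X^\top X,\qquad S=\big(\I+\Sigma/(\tau^2N)\big)^{-1},\qquad \Gamma=(S\Sigma S)\circ P^2,
\]
and let $M$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $\tau$.
A \emph{trial} draws $2t$ independent uniform \emph{seed} tuples $\bv_s,\bv_s'\in V_1^r$ and computes
\begin{equation}\label{eq:T}
y^{(s)}=PM\big((S\phi(w_{\bv_s}))\circ w_{\bv'_s}\big),\qquad
T=\{j\in V_0: y_j^{(s)}\ge\eps/2\text{ for more than }t/2\text{ values of }s\}.
\end{equation}
Run $\lceil(2/\rho)^{2rt}\log n\rceil$ trials, and pass each set $T$ to Step 3.

\paragraph{Step 3: removing the errors.}
Start with $\nu=\nu_0:=\eps^2\delta^2m/4$. If $\Delta\le\delta n$, repeat the following while
$\nu\ge1$. With $\widetilde A=A-p\one\one_T^\top$, solve the SDP
\begin{align}
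\text{find }\ &x\in[0,1]^{V_0}\nonumber\\
\text{s.t. }\ &\|x-\one_T\|_1\le\nu\nonumber\\
&\|A(x-\rho\one)-\theta x\|_\infty\le2\delta\theta\nonumber\\
&\widetilde A^\top\diag{x}\widetilde A\preceq8\rho A^2+\delta\theta^2\I, \label{eq:sdp}
\end{align}
then replace $T$ by $\{j:x_j\ge1/2\}$ and $\nu$ by $\nu/2$. Discard the trial if \eqref{eq:sdp} is
infeasible. If $\Delta>\delta n$, leave $T$ unchanged. In either case, add to the list the set
\begin{equation}\label{eq:final}
\widehat C=\{v:\ \ip{a_v}{\one_T-\rho\one}\ge\eps\theta/2\},
\end{equation}
where $v$ ranges over all $n$ vertices.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}. The estimator runs in time $n^{C_\eps}$,\footnote{We treat convex programs
and eigendecompositions as solved exactly. The estimates in the proofs have enough slack to absorb
inverse polynomial errors.} and
\[
\min_H\ \mathbb P\{\text{the list contains }C^*\}\to1\quad\text{as }n\to\infty,
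\]
where the minimum is over all hosts of maximum degree at most $\Delta$. In particular, this holds
in the regime \eqref{eq:pds} whenever $\beta>\frac12+\frac\alpha2$.
\end{theorem}

\begin{remark}
The theorem applies to any random host that obeys the degree bound and is independent of the
planting, however dependent its edges are. The host may not depend on $C^*$. Our model is thus
incomparable with that of \cite{FK01}, whose adversary sees the cluster but cannot add edges
leaving it.
\end{remark}

\begin{remark}
Several ingredients have precedents. Deleting edges to reduce the number of large eigenvalues
appears in \cite{ABS15}. Entrywise products of rows of the adjacency matrix are used for
semirandom cliques in \cite{BBKS24}, and Step 2 is related to spectral methods for finding a
sparse vector in a random subspace \cite{HSSS16,MW21}. The matrix inequality in \eqref{eq:sdp} is
a bounded covariance constraint of the kind used in robust estimation \cite{CSV17,SCV18}. Our
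analysis of \eqref{eq:prog} is a stability argument in the sense of \cite{BE02}. It shows that the
solutions for $G$ and for $H$ are close, and the latter is independent of $C^*$. This takes the
place of concentration of the host.
\end{remark}

\section{Planted clique model and optimality}\label{sec:pc}

Taking $p=1$ and returning the largest clique in the list gives the following.

\begin{corollary}\label{cor:clique}
Let $H$ be any graph of maximum degree at most $\Delta\le(1-\eps)n$, and plant a clique on $K$
uniformly random vertices, where $n^\eps\sqrt\Delta\le K=o(n)$. Then a clique of size at least $K$
can be found in polynomial time with probability tending to one.
\end{corollary}

The next result shows that Theorem~\ref{thm:main} needs a list. In the regime \eqref{eq:pds} the
list must have size $\Omega((n/K)^2)$, which is polynomial in $n$.

\begin{theorem}\label{thm:list}
Suppose $K\le n/2$ and $\log^2n\le Kp\le\Delta/\log^2n$, and let
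$L^*=\lfloor\Delta n/(8K^2p)\rfloor$. For any estimator that outputs at most $L$ sets, there is a
host for which the list contains $C^*$ with probability at most $L/L^*+o(1)$.
\end{theorem}

We comment on the other conditions.
\begin{itemize}
\item For an \ER{} host and $\beta>\alpha$, maximum likelihood recovers $C^*$ \cite{CX16}, so it
selects $C^*$ from any list containing it. Extending Theorem~\ref{thm:main} to a point with
$\alpha<\beta<\frac12+\frac\alpha2$ would therefore refute the recovery conjecture. Likewise,
cliques of size $n^{1/2-\eps}$ are out of reach under the planted clique hypothesis. The exponents
are optimal in this conditional sense.
\item The random location matters. If the host may depend on $C^*$, then the task in
Corollary~\ref{cor:clique} includes, by padding, the worst-case clique problem.
\item We do not remove the factor $n^\eps$, and we do not treat the sharp constants that
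\cite{HWX16} obtain for linear-size clusters and logarithmic degrees.
\end{itemize}

\section{Proofs}

The analysis uses two tools, a spectral bound for randomly sampled matrices and an identity for
functions of symmetric matrices. We present them first and then treat the three steps in order.

\subsection{Spectrum of sampled matrices}

\begin{lemma}\label{lem:chernoff}
Let $Y_i$ be independent positive semidefinite matrices of order at most $n$ with $\|Y_i\|\le b$,
and let $\bar Y=\sum_i\E Y_i$. For an absolute constant $c$, with probability at least $1-n^{-2}$,
\[
\tfrac12\bar Y-cb\log n\,\I\preceq\sum_iY_i\preceq2\bar Y+cb\log n\,\I .
\]
\end{lemma}
\begin{proof}
Add $l=\lceil32\log n\rceil$ deterministic summands $b\I$ and conjugate by $(\bar Y+lb\I)^{-1/2}$.
The new sum has mean $\I$ and its summands have norm at most $1/l$. By the matrix Chernoff bound
\cite[Theorem 1.1]{Tro12}, its spectrum leaves $[\frac12,2]$ with probability at most $2ne^{-l/8}$.
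\end{proof}

In particular, let $\Pi$ be diagonal with independent ${\rm Bern}(\rho)$ entries, and let $Y$ be a
fixed matrix with at most $n$ rows whose columns have squared norm at most $b$. With probability at
least $1-n^{-2}$,
\begin{equation}\label{eq:sample}
Y\Pi Y^\top\preceq2\rho YY^\top+cb\log n\,\I .
\end{equation}

Let $\kappa_v=1-\deg_H(v)/n\in[\eps,1]$. Let $A_0$ and $A_1$ be the submatrices of the adjacency
matrix of $H$ indexed by $V_0\times V_0$ and $V_1\times V_0$. With probability $1-o(1)$, every pair
of classes has the following properties. Both classes have size $(1+o(1))n/\log^2n$. In each of
them, every vertex $v$ is $H$-adjacent to a fraction $1-\kappa_v+o(1)$ of the class, and to at most
$2\Delta N/n+\log^2n$ vertices. Finally,
\begin{equation}\label{eq:pool}
A_1^\top A_1\preceq4A_0^2+O(\Delta\log n)\I .
\end{equation}
The statements on sizes and degrees are Chernoff bounds. For \eqref{eq:pool}, apply
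Lemma~\ref{lem:chernoff} to the outer products of the full rows of the adjacency matrix of $H$,
from above for $V_1$ and from below for $V_0$, and restrict to the coordinates in $V_0$.

We fix such a partition and one pair $(V_0,V_1)$. Until the proof of Theorem~\ref{thm:main}, we
assume that each vertex belongs to $C^*$ independently with probability $\rho$. Put
$d=3\Delta N/n+3\theta$. For large $n$, \eqref{eq:cond} gives
\begin{equation}\label{eq:par}
\rho d\le4\theta/\eps,\qquad (d+\Delta)/\theta^2\le n^{-0.9\eps},\qquad m\ge\theta\ge n^{0.9\eps}.
\end{equation}
Let $\xi\in\{0,1\}^{V_0}$ indicate $C^*\cap V_0$, and set
\[
\Pi=\diag{\xi},\qquad\bar\xi=\xi-\rho\one,\qquad\chi=\kappa\circ\xi,\qquad F=A-A_0 .
\]
Given $\xi$, the entries of $F$ above the diagonal are independent, and its mean is
$\bar F=p\Pi(\J-\I-A_0)\Pi$. By the scalar and matrix Bernstein inequalities
\cite[Theorem 1.4]{Tro12} and by \eqref{eq:sample}, with probability $1-o(1)$,
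\begin{equation}\label{eq:typ}
\begin{gathered}
\|\xi\|^2=(1+o(1))m,\qquad\|A_0\bar\xi\|_\infty=o(\theta),\qquad
\|F\xi-\theta\chi\|_\infty=o(\theta),\\
\|F-\bar F\|=O(\sqrt{\theta\log n}),\qquad A_0\Pi A_0\preceq2\rho A_0^2+o(\theta^2)\I .
\end{gathered}
\end{equation}
Since $F=\Pi F\Pi$, we have $F\bar\xi=(1-\rho)F\xi$. Hence on this event
\begin{equation}\label{eq:typ2}
\|\bar\xi\|^2=(1+o(1))m,\quad\|F\|\le2\theta,\quad\|A\xi\|_\infty\le C_\eps\theta,\quad
\|A\bar\xi-\theta\chi\|_\infty=o(\theta).
\end{equation}
Also, $A$ has maximum degree at most $d-1$ except with superpolynomially small probability.

\subsection{Functions of symmetric matrices}

Let $Y,Y'$ be symmetric matrices with orthonormal eigenpairs $(\lambda_a,u_a)$ and
$(\lambda'_b,u'_b)$. For a function $f$, let $f_{ab}=(f(\lambda_a)-f(\lambda_b'))/(\lambda_a-\lambda_b')$,
with $f_{ab}=0$ if $\lambda_a=\lambda'_b$.

\begin{lemma}\label{lem:fun}
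Let $f$ be $L$-Lipschitz and $D=f(Y)-f(Y')$. Then $\fro D\le L\fro{Y-Y'}$. If $f$ is also
nondecreasing, then
\[
\fro D^2\le L\ip{Y-Y'}{D},\qquad
D_{ij}^2\le\ip{Y-Y'}{D}\sum_{a,b}f_{ab}\,u_a(i)^2u_b'(j)^2 .
\]
\end{lemma}
\begin{proof}
Let $z_{ab}=u_a^\top(Y-Y')u'_b=(\lambda_a-\lambda'_b)u_a^\top u'_b$. Then
$u_a^\top Du'_b=f_{ab}z_{ab}$. Thus $\fro D^2=\sum f_{ab}^2z_{ab}^2$,
$\ip{Y-Y'}{D}=\sum f_{ab}z_{ab}^2$ and $D_{ij}=\sum f_{ab}z_{ab}u_a(i)u'_b(j)$. The first two
claims follow from $|f_{ab}|\le L$ and, for nondecreasing $f$, from $f_{ab}\ge0$. The last is the
Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs for the reweighting step}

Write $Z=\psi(W)$, so that $P=Z^2$ and $0\preceq P\preceq\I$. The optimality condition for
\eqref{eq:prog} is
\begin{equation}\label{eq:kkt}
W=A\circ(\J-\zeta Z).
\end{equation}
Define $\ell=d/(4\zeta\eta\theta)$. By \eqref{eq:par},
\begin{equation}\label{eq:ell}
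m\ell=O(d/\theta),\qquad\rho m\ell\le B/(\eps\eta),\qquad 1/n\le\ell=O(n^{-0.9\eps}).
\end{equation}
The following lemma is deterministic.

\begin{lemma}\label{lem:det}
For every graph on $V_0$ of maximum degree at most $d$, the solution of \eqref{eq:prog} satisfies
$P_{ii}\le\ell$ and $\sum_jW_{ij}^2\le d$ for all $i$. If $A^+$ and $A^-$ are two such graphs and
$A^+$ is $A^-$ with the edge $ij$ added, then
\[
|Z_{ij}^+-Z_{ij}^-|\le h\,|1-\zeta Z^-_{ij}|,\qquad\text{where }\
h=\frac{4k}{\eta\theta}\,\ell^{\frac{k-1}{k+1}}=o(1/m).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:kkt},
\[
\zeta(WZ)_{ii}=\sum_{j:A_{ij}=1}W_{ij}(1-W_{ij})\le d/4 .
\]
Since $x\psi(x)\ge\eta\theta\mu(x)^{k+1}$, we get $(\mu(W)^{k+1})_{ii}\le\ell$, and hence
$P_{ii}=(\mu(W)^{2k})_{ii}\le\ell$. Since $(WZ)_{ii}\ge0$, we also get
$\sum_jW_{ij}^2\le\sum_jW_{ij}\le(d\sum_jW_{ij}^2)^{1/2}$.

For the second claim let $D=Z^+-Z^-$. By \eqref{eq:kkt},
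\[
W^+-W^-=(1-\zeta Z_{ij}^-)(e_ie_j^\top+e_je_i^\top)-\zeta A^+\circ D,
\]
so $\ip{W^+-W^-}{D}\le2|1-\zeta Z^-_{ij}||D_{ij}|$. The divided difference of $\psi$ at $x,x'$ is at
most $\frac k{\eta\theta}(\mu(x)^{k-1}+\mu(x')^{k-1})$. By Jensen's inequality, the diagonal entries
of $\mu(W^\pm)^{k-1}$ are at most $\ell^{(k-1)/(k+1)}$. Lemma~\ref{lem:fun} therefore gives
$D_{ij}^2\le\frac h2\ip{W^+-W^-}{D}$, which is the stated bound. Finally,
$\ell^{-2/(k+1)}\le n^{\eps/2}$, so $hm=O(n^{\eps/2}d/\theta^2)=o(1)$.
\end{proof}

A subscript $0$ marks an object computed from $H$ in place of $G$. Thus $W_0,Z_0,P_0,Q_0$ do not
depend on the planting.

\begin{lemma}\label{lem:stable}
If $B$ is large enough in terms of $\eps$ and $\eta$, then with probability at least $0.9$,
\eqref{eq:typ} holds and
\begin{equation}\label{eq:stable}
\fro{P-P_0}=O(1),\qquad\|P\chi-\chi\|\le3\eta\sqrt m .
\end{equation}
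\end{lemma}
\begin{proof}
Let $D=Z-Z_0$ and $Y=\J-\zeta Z_0$. By \eqref{eq:kkt}, $W-W_0=F\circ Y-\zeta A\circ D$. The function
$\psi$ is nondecreasing and $\frac k{\eta\theta}$-Lipschitz, so Lemma~\ref{lem:fun} gives
\begin{equation}\label{eq:energy}
\frac{\eta\theta}k\fro D^2+\zeta\fro{A\circ D}^2\le\ip{\bar F\circ Y}{D}+\ip{(F-\bar F)\circ Y}{D}.
\end{equation}
Let $L^2=\sum_{i\ne j}\xi_i\xi_jY_{ij}^2$. Since $Z_0$ is independent of $\xi$ and
$\fro{Z_0}^2\le N\ell$,
\begin{equation}\label{eq:Z0}
\zeta^2\,\E\sum_{i\ne j}\xi_i\xi_j(Z_0)_{ij}^2\le\zeta^2\rho m\ell\le\frac{m^2}{\eps\eta B}.
\end{equation}
Thus $\E L^2\le4m^2$ when $B\ge1/(\eps\eta)$. The first term on the right of \eqref{eq:energy} is at
most $pL\fro D$.

For the second term, condition on $\xi$. For a pair $i\ne j$ in the cluster that is not an edge of
$H$, let $Z^+$ and $Z^-$ be the solutions with $F_{ij}$ set to $1$ and to $0$. Then
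\[
\big|\E[(F_{ij}-p)D_{ij}]\big|=p(1-p)\big|\E[Z^+_{ij}-Z^-_{ij}]\big|
\overset{(a)}\le ph(1-p)\,\E|1-\zeta Z_{ij}^-|\overset{(b)}\le ph\,\E|Y_{ij}-\zeta D_{ij}|,
\]
where $(a)$ is Lemma~\ref{lem:det}, and $(b)$ holds because $Z=Z^-$ on the event $F_{ij}=0$, which is
independent of $Z^-$. In $(a)$ we omitted the event that the degree bound fails. It contributes
$o(1)$ in total after averaging over $\xi$, because all quantities are polynomially bounded.
Summing over pairs, the second term has expectation at most $ph\,\E[L(L+\zeta\fro D)]+o(1)$.

With $x^2=\E\fro D^2$ and $h=o(1/m)$, we obtain
\[
\frac{\eta\theta}kx^2+\zeta\,\E\fro{A\circ D}^2\le2\theta x+o(\theta)(1+x).
\]
Hence $x\le3k/\eta$ and $\zeta^2\E\fro{A\circ D}^2\le7km\theta/(\eta B)$. Write $W=W_0+F-E$, where
$E=\zeta F\circ Z_0+\zeta A\circ D$. Together with \eqref{eq:Z0}, this shows that
$\E\fro E^2\le C_\eps m\theta/(\eta B)$.

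Now decompose
\[
W\bar\xi-\theta\chi=W_0\bar\xi+(F\bar\xi-\theta\chi)-E\bar\xi .
\]
The first term has $\E\|W_0\bar\xi\|^2\le\rho\fro{W_0}^2\le md=o(m\theta^2)$. The second is supported
on the cluster, so on \eqref{eq:typ} its norm is $o(\theta\sqrt m)$. For the third, $E$ is supported on
the edges of $A$, so on \eqref{eq:typ}
\[
\|E\bar\xi\|^2\le\fro E^2\max_i\sum_jA_{ij}\bar\xi_j^2\le C_\eps\theta\fro E^2 .
\]
For $B$ large, Markov's inequality shows that with probability at least $0.9$ we have
\eqref{eq:typ}, $\fro D=O(1)$ and $\|W\bar\xi-\theta\chi\|\le\eta\theta\sqrt m$. Then
$\fro{P-P_0}\le2\fro D=O(1)$. Moreover $\|(\I-P)W\|\le\eta\theta$, because $\psi(x)^2=1$ for
$|x|\ge\eta\theta$. Therefore $\|(\I-P)\chi\|\le\eta\|\bar\xi\|+\eta\sqrt m\le3\eta\sqrt m$.
\end{proof}

\subsection{Proofs for the multiplication step}

For $v\in V_1$ let $h_v^\top$ be row $v$ of $A_1$. If $v\notin C^*$, then $a_v=h_v$. If $v\in C^*$, then
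$a_v=h_v+\pi_v$, where, given the core, the entries of $\pi_v$ are independent
${\rm Bern}(p\xi_j(1-h_{vj}))$. Put
\[
\gamma_v=Qh_v/p,\qquad b_v=Q\pi_v/p ,
\]
and let $\gamma_\bv$ and $b_\bv$ be their averages over a tuple.

\begin{lemma}\label{lem:Q}
Outside an event of probability $o(1)$, \eqref{eq:typ} and \eqref{eq:stable} imply
\[
\|\Phi A_1^\top\|=O(\theta),\qquad\fro{(Q-Q_0)A_1^\top}=O(\theta),\qquad
\|Q\chi-\chi\|\le7\eta\sqrt m,
\]
and $\E_{\pi_v}\|b_v\|^2\le2m$ for every $v\in V_1$.
\end{lemma}
\begin{proof}
Let $R=(\I+{\rm i}\eta A/\theta)^{-1}$, so that $\Phi$ is the real part of $R$ and $\|R\|\le1$. We have
$\|RA_0\|\le\|RA\|+\|F\|\le\theta/\eta+2\theta$. By \eqref{eq:pool} and \eqref{eq:par},
$\|RA_1^\top\|=O(\theta)$, which gives the first claim.

The resolvent identity and $F=\Pi F$ give
\begin{equation}\label{eq:res}
PR-P_0R_0=\Big(P-P_0-\frac{{\rm i}\eta}\theta P_0R_0\Pi F\Big)R .
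\end{equation}
Since $P_0R_0$ is independent of $\xi$, we have $\E\fro{P_0R_0\Pi}^2\le\rho\Tr P_0\le m\ell$. So with
probability $1-o(1)$, $\fro{P_0R_0\Pi}^2\le(d/\theta)\log n$. In that case
\[
\fro{P_0R_0\Pi F}\le\fro{\bar F}+\fro{P_0R_0\Pi}\|F-\bar F\|\le2\theta+O(\sqrt d\log n)=O(\theta).
\]
The bracket in \eqref{eq:res} thus has Frobenius norm $O(1)$, and the second claim follows. It also
follows that $\fro{Q\Pi}^2=O(1+(d/\theta)\log n)=o(\theta)$. Hence
$\E_{\pi_v}\|b_v\|^2\le\|\xi\|^2+\fro{Q\Pi}^2/p\le2m$.

Finally let $\bar\chi=\kappa\circ\bar\xi$, so that $\|\chi-\bar\chi\|\le\rho\sqrt N=o(\sqrt m)$. Since
$\E\|A_0\bar\chi\|^2\le md=o(m\theta^2)$ and $\|F\|\le2\theta$, we may assume
$\|A\bar\chi\|\le3\theta\sqrt m$. As $x^2/(1+x^2)\le|x|$, this gives
$\|(\I-\Phi)\bar\chi\|\le3\eta\sqrt m$. Combining this with \eqref{eq:stable} proves the third claim.
\end{proof}

The next lemma says that the directions deleted by $M$ carry almost none of the signal.

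\begin{lemma}\label{lem:M}
Outside an event of probability $o(1)$, \eqref{eq:typ} and \eqref{eq:stable} imply
$\|M\chi-\chi\|^2=O(\tau m)$.
\end{lemma}
\begin{proof}
Let $X_0$ and $S_0$ be computed from $H$ with the same training tuples. They are independent of $\xi$.
Condition on the core and average over the pool and the training tuples. Since $\phi$ is
$\eps^{-1}$-Lipschitz, convexity and Lemma~\ref{lem:Q} give
\[
\E\fro{X-X_0}^2\le\frac2{\eps^2}\bigg(\frac{\fro{(Q-Q_0)A_1^\top}^2}{p^2|V_1|}+2\rho m\bigg)=O(\rho m).
\]
As $\rho\le\tau^4$ and $\tau\to0$, we may assume $\fro{X-X_0}^2\le\tau^2m$.

The map $X\mapsto XS$ applies the odd $1$-Lipschitz function $x/(1+x^2/(\tau^2N))$ to the singular
values. Lemma~\ref{lem:fun}, applied to the symmetric dilations
$\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, gives
$\fro{XS-X_0S_0}^2\le\tau^2m$. Moreover $\|X_0S_0\|^2\le\tau^2N$. The columns of $XS$ have norm at most
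$1$, because $S\Sigma S\preceq\Sigma$ and $\Sigma_{jj}\le1$, and the same holds for $X_0S_0$. By
\eqref{eq:sample}, with probability $1-o(1)$,
\[
\|X_0S_0\Pi\|^2\le2\tau^2m+c\log n,\qquad\|P_0\Pi\|^2\le2\rho+c\ell\log n=O(\tau^4).
\]
Thus $\|XS\Pi\|^2=O(\tau^2m)$ and $\fro{XS\Pi}^2\le2m$. Splitting $P=(P-P_0)+P_0$, we get
\[
\chi^\top\Gamma\chi=\fro{XS\,\diag{\chi}P}^2
\le2\|XS\Pi\|^2\fro{P-P_0}^2+2\fro{XS\Pi}^2\|\Pi P_0\|^2=O(\tau^2m).
\]
The claim follows from $\I-M\preceq\Gamma/\tau$.
\end{proof}

\begin{lemma}\label{lem:almost}
Suppose the $2rt$ seed vertices form a uniformly random sequence of distinct vertices of
$C^*\cap V_1$. For suitable $\eta,B,r$, the set $T$ in \eqref{eq:T} satisfies
$\|\one_T-\xi\|_1\le\nu_0$ with probability at least $0.8$.
\end{lemma}
\begin{proof}
\emph{Making the seeds independent.} Consider a second experiment. Generate the graph and the
training tuples, and compute $Q,S,M$. Then draw the seed vertices independently and uniformly from
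$U=V_1\setminus C^*$ and add them to the cluster, with fresh vectors $\pi_v$. Since $t=O(\log n)$, with
probability $1-o(1)$ the seeds are distinct and avoid the training tuples, in which case $Q,S,M$ are
unchanged. In both experiments, given the final size of $C^*\cap V_1$, this set and the seeds within
it are uniformly distributed. That size is binomial with variance $(1+o(1))m$ in the first
experiment, and is shifted by $2rt=o(\sqrt m)$ in the second. The experiments are therefore within
$o(1)$ in total variation, and we analyze the second.

Let $\Sigma^*=\E\,\phi(\gamma_\bv)\phi(\gamma_\bv)^\top$ for $\bv$ uniform on $U^r$. With probability
$1-o(1)$ we have $|U|=(1-o(1))|V_1|$, so that each training tuple lies in $U^r$ with probability
$1-o(1)$. Each summand of $\Sigma$ has norm at most $\log^3n$. By Lemma~\ref{lem:chernoff} and
Hoeffding's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:train}
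\Sigma^*\preceq3\Sigma+\log^5n\,\I,\qquad\Sigma_{jj}\le\Sigma^*_{jj}+o(1)\quad\text{for all }j .
\end{equation}
Condition on everything generated before the seeds. Assume that these statements and the conclusions
of Lemmas~\ref{lem:stable}--\ref{lem:M} hold, which has probability at least $0.9-o(1)$. Expectations
below are over the seeds and their vectors $\pi_v$.

\emph{One tuple.} Write $w=\gamma+b$ and $w'=\gamma'+b'$ for the vectors of two independent seed
tuples. By Lemma~\ref{lem:Q}, a single seed has $\E\gamma_v\gamma_v^\top\preceq\sigma^2P^2$ with
$\sigma^2=O(\theta^2/(p^2N))=O(\rho m)$. By \eqref{eq:ell}, $\sigma^2\ell$ is bounded by a constant that
does not depend on $r$. Choose $r\ge\eta^{-2}\max\{1,\sigma^2\ell\}$. With $\bar\gamma=\E\gamma$,
\begin{equation}\label{eq:gamma}
\E\gamma\gamma^\top\preceq\sigma^2P^2,\qquad\|\bar\gamma\|^2\le\sigma^2=o(m),\qquad
\E\gamma_j^2\le\bar\gamma_j^2+\eta^2,\qquad\E\|\Pi\gamma\|^2\le2\eta^2m .
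\end{equation}
Since $\E(1-h_{vj})=\kappa_j+o(1)$ uniformly in $j$, we have $\|\E b-Q\chi\|=o(\sqrt m)$. By
Lemma~\ref{lem:Q},
\begin{equation}\label{eq:b}
\E\|b-\chi\|^2\le(8\eta)^2m+2m/r\le66\eta^2m .
\end{equation}

Write $S\phi(w)=g+Sz$, where $g=S\phi(\gamma)$ and $z=\phi(w)-\phi(\gamma)$. Note that
\[
((\I-S)^2)_{jj}\le\Sigma_{jj}/(\tau^2N)\le1/(\tau^2N),\qquad(\I-S)\Sigma(\I-S)\preceq\Sigma .
\]
Applying \eqref{eq:train} to $g=\phi(\gamma)-(\I-S)\phi(\gamma)$ gives
$\E g_j^2\le8\Sigma_{jj}^*+o(1)$. Since $\Sigma^*_{jj}\le\min\{1,\E\gamma_j^2/\eps^2\}$,
\begin{equation}\label{eq:g}
\max_j\E g_j^2\le9,\qquad\E\|\Pi g\|^2\le C_\eps\eta^2m .
\end{equation}
Next, $|z_j|\le\min\{1,|b_j|/\eps\}$, so $\E\|z\|^2\le2m/\eps^2$ and
$\E((\I-S)z)_j^2\le\E\|z\|^2/(\tau^2N)=o(1)$. If $\xi_j=1$, then $\phi(\chi_j)=1$, and so
$|z_j-1|\le(2|\gamma_j|+|b_j-\chi_j|)/\eps$. Consequently
\begin{equation}\label{eq:z}
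\max_j\E(Sz)_j^2\le3,\qquad\E\|Sz\|^2\le2m/\eps^2,\qquad\E\|\Pi(Sz-\xi)\|^2\le C_\eps\eta^2m .
\end{equation}

\emph{The product.} We have
\[
(S\phi(w))\circ w'=\chi+g\circ\gamma'
+\Big[g\circ b'+(Sz)\circ\gamma'+(Sz)\circ(b'-\chi)+(Sz-\xi)\circ\chi\Big].
\]
In each product the two factors are independent. By \eqref{eq:gamma}--\eqref{eq:z}, each of the four
terms in the bracket has expected squared norm at most $C_\eps\eta^2m$; for the first, split
$b'=\chi+(b'-\chi)$. Applying $PM$ and using \eqref{eq:stable} and Lemma~\ref{lem:M}, we find that
each $y^{(s)}$ has the form
\[
y=\chi+PM(g\circ\gamma')+e,\qquad\E\|e\|^2\le C_\eps\eta^2m .
\]
By independence, \eqref{eq:train}, \eqref{eq:gamma} and the Schur product theorem,
\[
\E(g\circ\gamma')(g\circ\gamma')^\top=\E gg^\top\circ\E\gamma'\gamma'^\top
\preceq\sigma^2(3\Gamma+\ell\log^5n\,\I).
\]
Since $M\Gamma M\preceq\tau\I$ and $\ell\log^5n\le\tau$, every coordinate of $PM(g\circ\gamma')$ has
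second moment at most $4\sigma^2\tau\ell=O(\tau)$.

\emph{The vote.} If $j$ is misclassified, then $|y_j^{(s)}-\chi_j|\ge\eps/2$ for at least $t/2$ values
of $s$. So for at least one of the two error terms, coordinate $j$ has magnitude at least $\eps/4$ for
at least $t/4$ values of $s$. The $t$ pairs of tuples are independent, whence
\[
\E\|\one_T-\xi\|_1\le\frac{64}{\eps^2}\E\|e\|^2+N2^t(O(\tau))^{t/4}
\le C_\eps\eta^2m+N\tau^{t/5}\le C_\eps\eta^2m+1 .
\]
For $\eta$ small in terms of $\eps$ and $\delta$, this is at most $\nu_0/10$. By Markov's inequality
the overall success probability is at least $0.81-o(1)$.
\end{proof}

\subsection{Proofs for exact recovery}

On the event \eqref{eq:typ}, the following lemma holds simultaneously for all sets $T$.

\begin{lemma}\label{lem:clean}
Let $\delta$ be small enough in terms of $\eps$. Assume $\Delta\le\delta n$ and \eqref{eq:typ}. If
$\|\one_T-\xi\|_1\le\nu\le\nu_0$, then $\xi$ is feasible for \eqref{eq:sdp}, and for every feasible $x$
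the set $\{j:x_j\ge1/2\}$ differs from $C^*\cap V_0$ in at most $\nu/2$ vertices.
\end{lemma}
\begin{proof}
Since $\|\chi-\xi\|_\infty\le\delta$, the vector $\xi$ satisfies the $\ell_\infty$ constraint by
\eqref{eq:typ2}. For the matrix constraint, write
\[
\Pi\widetilde A=\Pi A_0+(F-p\xi\xi^\top)+p\xi(\xi-\one_T)^\top .
\]
We have $\|\Pi A_0\Pi\|\le\|A_0\xi\|_\infty\le(\delta+o(1))m$. So the second term has norm at most
$\|F-\bar F\|+p+p\|\Pi A_0\Pi\|\le2\delta\theta$. The third has norm at most
$p\|\xi\|\sqrt\nu\le\delta\theta$. For any vector $u$, \eqref{eq:typ} and $\|F\|\le2\theta$ give
$\|\Pi A_0u\|^2\le4\rho\|Au\|^2+o(\theta^2)\|u\|^2$. Therefore
\[
\|\Pi\widetilde Au\|^2\le8\rho\|Au\|^2+(18\delta^2+o(1))\theta^2\|u\|^2,
\]
and $\xi$ is feasible when $\delta\le1/20$.

Let $x$ be feasible and $y=x-\xi$, so that $\|y\|^2\le\|y\|_1\le2\nu$. The vector $u=Ay-\theta y$
satisfies $\|u\|_\infty\le4\delta\theta$ and $\|u\|_1\le2(d+\theta)\nu$. Since $\rho\to0$ and
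$\rho d\le4\theta/\eps$,
\[
\rho\|Ay\|^2\le2\rho\theta^2\|y\|^2+2\rho\|u\|_\infty\|u\|_1\le C_\eps\delta\theta^2\nu .
\]
Evaluating the matrix constraints for $x$ and for $\xi$ at the vector $y$ and adding them, we get
\[
\sum_j(x_j+\xi_j)(\widetilde Ay)_j^2\le C_\eps\delta\theta^2\nu .
\]
A misclassified vertex $j$ has $|y_j|\ge1/2$ and $x_j+\xi_j\ge1/2$. It also has
$|(\widetilde Ay)_j|\ge\theta/2-4\delta\theta-2p\nu\ge\theta/4$, so it contributes at least $\theta^2/32$ to
the sum. There are thus at most $32C_\eps\delta\nu\le\nu/2$ such vertices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the running time. If $\tau^4=\rho$, then $\rho^{-t}\le n^{21}$. Otherwise
$t\le80/\eps+1$. In both cases $t=O(\log n)$ and the number of trials is at most $n^{C_\eps}$. Each trial
solves $O(\log n)$ semidefinite programs. The objective of \eqref{eq:prog} is smooth and strongly convex
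with a polynomial condition number.

Suppose for now that vertices join $C^*$ independently. Call a sequence of seeds \emph{good} if it
produces a set $T$ with $\|\one_T-\xi\|_1\le\nu_0$. By Lemma~\ref{lem:almost} and Markov's inequality,
with probability at least $0.6$, half or more of the sequences of distinct vertices of $C^*\cap V_1$ are
good. With probability $1-o(1)$ the set $C^*\cap V_1$ is large enough that a trial draws a sequence of
distinct vertices from it with probability at least $(\rho/2)^{2rt}$. Hence, with probability at least
$1/2$, \eqref{eq:typ} holds and some trial is good. Given the partition, these events are independent
for the $\lceil\log n\rceil$ pairs of classes, so one of them occurs with probability $1-o(1)$.

This conclusion involves only the $o(n)$ vertices in the classes. The total variation distance between
drawing $l$ balls with and without replacement from an urn of $n$ balls of two colors is at most $4l/n$
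\cite{DF80}. So the conclusion also holds when $C^*$ is a uniform set of size $K$.

Consider a good trial. If $\Delta\le\delta n$, then by Lemma~\ref{lem:clean} Step 3 ends with
$T=C^*\cap V_0$. If $\Delta>\delta n$, then $p\ge\eps\delta$, and so
$\|\one_T-\xi\|_1\le\nu_0\le\eps\theta/4$. In both cases $|\ip{a_v}{\one_T-\xi}|\le\eps\theta/4$ for every
vertex $v$. By Bernstein's inequality,
\[
\ip{a_v}{\bar\xi}=\theta\kappa_v\one_{\{v\in C^*\}}+o(\theta)
\]
for all $v$ and all cores, except with superpolynomially small probability. This remains true after
conditioning on $|C^*|=K$, an event of probability at least $1/(n+1)$. Since $\kappa_v\ge\eps$, the set
\eqref{eq:final} equals $C^*$.

In the regime \eqref{eq:pds}, $Kp/\sqrt\Delta=\Theta(n^{\beta-(1+\alpha)/2})$. So \eqref{eq:cond} holds for
some $\eps>0$ whenever $\beta>\frac12+\frac\alpha2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
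Plant $L^*$ independent clusters in the empty graph. Let $C^*$ be a uniformly chosen one of them, and let
$H$ consist of the edges of the others. By Chernoff bounds, with probability $1-o(1)$ every vertex lies in
at most $\Delta/(4Kp)$ clusters and has at most $2Kp$ edges from each, so that $H$ has maximum degree at
most $\Delta$. Since $L^*\le n^2$ and $\log^2n\le K\le n/2$, the clusters are also distinct with probability
$1-o(1)$. The graph $G$ does not depend on which cluster was chosen, so the list contains $C^*$ with
probability at most $L/L^*+o(1)$. Given $H$, the pair $(C^*,G)$ follows our model. Averaging over $H$ gives
an admissible host for which the same bound holds.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ABD25} F.~Agrimonti, M.~Bressan, and T.~d'Orsi. On finding randomly planted cliques in arbitrary
graphs. In \emph{APPROX/RANDOM}, 2025.

\bibitem{ABS15} S.~Arora, B.~Barak, and D.~Steurer. Subexponential algorithms for unique games and related
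problems. \emph{J. ACM}, 62(5), 2015.

\bibitem{BBKS24} J.~B{\l}asiok, R.-D. Buhai, P.~K. Kothari, and D.~Steurer. Semirandom planted clique and the
restricted isometry property. In \emph{FOCS}, 2024.

\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.},
2:499--526, 2002.

\bibitem{BJ23} G.~Bresler and T.~Jiang. Detection-recovery and detection-refutation gaps via reductions from
planted clique. In \emph{COLT}, 2023.

\bibitem{BKS23} R.-D. Buhai, P.~K. Kothari, and D.~Steurer. Algorithms approaching the threshold for
semi-random planted clique. In \emph{STOC}, 2023.

\bibitem{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem{CX16} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix
localization with a growing number of clusters and submatrices. \emph{J. Mach. Learn. Res.}, 17, 2016.

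\bibitem{DF16} R.~David and U.~Feige. On the effect of randomness on planted 3-coloring models. In
\emph{STOC}, 2016.

\bibitem{DF80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.},
8(4):745--764, 1980.

\bibitem{Fei21} U.~Feige. Introduction to semirandom models. In T.~Roughgarden, editor, \emph{Beyond the
Worst-Case Analysis of Algorithms}. Cambridge University Press, 2021.

\bibitem{FK01} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System
Sci.}, 63(4):639--671, 2001.

\bibitem{FK00} U.~Feige and R.~Krauthgamer. Finding and certifying a large hidden clique in a semirandom
graph. \emph{Random Structures Algorithms}, 16(2):195--208, 2000.

\bibitem{GW25} V.~Guruswami and H.-P. Wang. Semirandom planted clique via 1-norm isometry property. 2025.

\bibitem{HWX15} B.~Hajek, Y.~Wu, and J.~Xu. Computational lower bounds for community detection on random
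graphs. In \emph{COLT}, 2015.

\bibitem{HWX16} B.~Hajek, Y.~Wu, and J.~Xu. Achieving exact cluster recovery threshold via semidefinite
programming. \emph{IEEE Trans. Inform. Theory}, 62(5):2788--2797, 2016.

\bibitem{HSSS16} S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer. Fast spectral algorithms from
sum-of-squares proofs: tensor decomposition and planted sparse vectors. In \emph{STOC}, 2016.

\bibitem{MMV14} K.~Makarychev, Y.~Makarychev, and A.~Vijayaraghavan. Constant factor approximation for
balanced cut in the PIE model. In \emph{STOC}, 2014.

\bibitem{MW21} C.~Mao and A.~S. Wein. Optimal spectral recovery of a planted vector in a subspace.
arXiv:2105.15081.

\bibitem{SW22} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials.
\emph{Ann. Statist.}, 50(3):1833--1858, 2022.

\bibitem{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: a criterion for learning in the
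presence of arbitrary outliers. In \emph{ITCS}, 2018.

\bibitem{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput.
Math.}, 12(4):389--434, 2012.

\end{thebibliography}

\end{document}
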